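\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bo}{\boldsymbol{0}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\nul}{\mathcal{N}}
\newcommand{\kr}{\mathcal{K}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A short proof of the Sugihara--Hayami theorem on NR-SSOR right preconditioned RRGMRES}
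\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times n}$ have no zero columns, and let $0<\omega<2$. Sugihara and Hayami showed that any number $\ell\ge1$ of NR-SSOR inner iterations with relaxation parameter $\omega$ gives a preconditioner $B=CA^\T$ with $C$ symmetric positive definite. They deduced that, in exact arithmetic, GMRES and Range Restricted GMRES (RRGMRES) with this right preconditioner determine a least squares solution of $A\bx=\bb$ without breakdown, for every $\bb$ and every initial iterate.

We give a short, self-contained proof of both statements. A classical completion of the square shows that each term of the sum defining $C$ is positive semidefinite, and the first term is positive definite. One orthogonality relation then proves convergence of both methods in at most $\rank A$ steps. The proof uses no eigenvalues, no semiconvergence and no earlier convergence theorem for singular systems.
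\end{abstract}

\noindent{\bf Key words.} GMRES; RRGMRES; Right preconditioning; NR-SSOR; Singular systems; Least squares problems

\section{Introduction}\label{sec:intro}

When GMRES \cite{SS} is applied to a singular system, it may stop before it has solved the least squares problem
\begin{equation}\label{eq:ls}
\min_{\bx\in\R^n}\|\bb-A\bx\|_2 .
\end{equation}
By a theorem of Brown and Walker \cite{BW}, the square matrices for which this never happens are the range-symmetric ones, those with $\ran(A)=\ran(A^\T)$. Calvetti, Lewis and Reichel \cite{CLR} introduced RRGMRES and proved that it also solves (\ref{eq:ls}) for these matrices.

For general $A\in\R^{m\times n}$ and $\bb\in\R^m$, one can follow Hayami, Yin and Ito \cite{HYI} and work with the square matrix $K=AB$, where $B\in\R^{n\times m}$ is a right preconditioner. The two resulting methods differ only in their starting vector.

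\medskip
\noindent{\bf Algorithm 1: Right preconditioned GMRES and RRGMRES}
\begin{quote}
Given $\bx_0\in\R^n$, put $\br_0=\bb-A\bx_0$ and $K=AB$.\\
Put $\bw=\br_0$ for GMRES, and $\bw=K\br_0$ for RRGMRES.\\
For $k=1,2,\ldots$ do\\
\hspace*{5mm}$\kr_k=\spn\{\bw,K\bw,\ldots,K^{k-1}\bw\}$\\
\hspace*{5mm}Find $\bu_k\in\kr_k$ minimizing $\|\br_0-K\bu_k\|_2$.\\
\hspace*{5mm}$\bx_k=\bx_0+B\bu_k$, \quad $\br_k=\bb-A\bx_k=\br_0-K\bu_k$\\
End do
\end{quote}

We set $\kr_0=\{\bo\}$ and $\bu_0=\bo$, and assume exact arithmetic throughout. In practice the Arnoldi process supplies an orthonormal basis $V_k$ of $\kr_k$ and a Hessenberg matrix $\overline H_k=[h_{i,j}]$ with $KV_k=V_{k+1}\overline H_k$. Breakdown at step $k$ means $h_{k+1,k}=0$ in \cite{SH25} and $\dim K\kr_k<k$ in \cite{BW}. The following definition covers both conventions.

\begin{definition}\label{def:bd}
Algorithm 1 \emph{determines a least squares solution without breakdown in $s$ steps} if $\dim K\kr_k=k$ for all $k\le s$ and $\bx_s$ solves (\ref{eq:ls}).
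\end{definition}

Indeed, the dimension condition makes $\bu_1,\ldots,\bu_s$ unique. It also forces $\dim\kr_k=k$ for $k\le s$, so that $h_{k+1,k}\ne0$ for $k<s$.

Sugihara and Hayami \cite{SH23} took $B=CA^\T$ with $C$ symmetric positive definite (SPD), which makes $K$ symmetric. In \cite{SH25} they obtained $B$ from NR-SSOR inner iterations \cite{MH}. Their main result \cite[Theorem 2 and section 5.2]{SH25} assumes that $A$ has no zero columns and that $0<\omega<2$. It states that the corresponding $C$ is SPD, and that both methods therefore solve (\ref{eq:ls}) without breakdown for all $\bb$ and $\bx_0$. Their proof of definiteness goes through semiconvergence and the Jordan form. Definiteness can also be derived from Morikuni's extension \cite{Mo} of a criterion of Adams \cite{Ad}, which treats odd and even numbers of inner iterations by separate eigenvalue arguments.

In this paper we prove the whole result directly. The SSOR splitting $A^\T A=M-N$ has a positive semidefinite remainder $N$. This is classical (see \cite{AB,Yo} for SSOR theory, and \cite[equation (15) and section 6]{LST} for semidefinite systems), and it takes one line to check. It makes $C$ a sum of positive semidefinite terms, the first of which is $M^{-1}$. For the outer iteration, the symmetry of $K$ lets us replace the theory of range-symmetric systems by the standard orthogonality property of a minimal residual. Our contribution is the observation that these two elementary facts suffice.

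Section \ref{sec:outer} treats the outer iteration. Section \ref{sec:ssor} treats NR-SSOR, completes the proof, and sharpens the eigenvalue bound of \cite{SH25}. Section \ref{sec:comp} compares the argument with earlier ones, and section \ref{sec:concl} concludes. The appendix, which the main proof does not use, gives a short proof of the results of \cite{SH25} on unpreconditioned RRGMRES.

We write $\ran(X)$ and $\nul(X)$ for the range and null space of $X$. The notation $X\succeq0$ ($X\succ0$) means that $X$ is symmetric and positive semidefinite (definite), and $X\succeq Y$ means $X-Y\succeq0$.

\section{Right preconditioned GMRES and RRGMRES for least squares problems}\label{sec:outer}

\begin{theorem}\label{th:outer}
Let $A\in\R^{m\times n}$ and $B=CA^\T$, where $C\in\R^{n\times n}$ is symmetric and either positive or negative definite. For all $\bb\in\R^m$ and $\bx_0\in\R^n$, both methods of Algorithm 1 determine a least squares solution without breakdown in at most $\rank A$ steps.
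\end{theorem}

\begin{proof}
Let $\kr=\spn\{\bw,K\bw,K^2\bw,\ldots\}$ and $s=\dim K\kr\le\rank A$. Once a vector of the sequence $K\bw,K^2\bw,\ldots$ lies in the span of its predecessors, all later ones lie in that span too. Hence the first $s$ vectors form a basis of $K\kr$. Thus $\dim K\kr_k=k$ for $k\le s$, and $K\kr_s=K\kr$.

The minimality of $\|\br_s\|_2$ now gives $\br_s\perp K\kr$. For either choice of $\bw$, we have $K\br_s=K\br_0-K^2\bu_s\in\kr$. Since $K=ACA^\T$ is symmetric,
\begin{equation}\label{eq:orth}
\|K\br_s\|_2^2=\bigl(\br_s,K(K\br_s)\bigr)=0 .
\end{equation}
Therefore $(A^\T\br_s,CA^\T\br_s)=(\br_s,K\br_s)=0$. As $C$ is definite, $A^\T\br_s=\bo$, which means that $\bx_s$ solves (\ref{eq:ls}).
\end{proof}

\section{NR-SSOR right preconditioned GMRES and RRGMRES}\label{sec:ssor}

\subsection{NR-SSOR preconditioner}

We recall the preconditioner and, for completeness, the standard derivation of its matrix. Suppose that the columns $\ba_1,\ldots,\ba_n$ of $A$ are nonzero, and let $\omega\ne0,2$ and $\ell\ge1$. For $\bc\in\R^m$, the vector $B^{(\ell)}\bc$ is the final value of $\bz$ in the following algorithm.

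\medskip
\noindent{\bf Algorithm 2: NR-SSOR}
\begin{quote}
Start from $\bz=\bo$ and repeat $\ell$ times:\\
\hspace*{5mm}For $j=1,\ldots,n$ and then for $j=n,\ldots,1$ do\\
\hspace*{10mm}$z_j:=z_j+\omega\,(\ba_j,\bc-A\bz)/\|\ba_j\|_2^2$\\
\hspace*{5mm}End do
\end{quote}

Let $D$ be the diagonal part of $A^\T A$ and $L$ its strictly lower triangular part. Then $D\succ0$, so the matrices
\[
E=\omega^{-1}D+L,\qquad W=\omega^{-1}(2-\omega)D
\]
are nonsingular. They satisfy
\begin{equation}\label{eq:split}
A^\T A=E+E^\T-W .
\end{equation}
The matrices $M$, $N$ and $H$ of \cite{SH25} are
\begin{gather*}
M=\omega^{-1}(2-\omega)^{-1}(D+\omega L)D^{-1}(D+\omega L^\T)=EW^{-1}E^\T,\\
N=M-A^\T A,\qquad H=M^{-1}N .
\end{gather*}

Let $\bg=A^\T(\bc-A\bz)$ at the start of a repetition. The forward sweep adds to $\bz$ the solution $\bd$ of $E\bd=\bg$. The backward sweep adds the solution $\bd'$ of $E^\T\bd'=\bg-A^\T A\bd$. By (\ref{eq:split}), $E^\T(\bd+\bd')=W\bd$, that is, $\bd+\bd'=M^{-1}\bg$. So one repetition maps $\bz$ to $H\bz+M^{-1}A^\T\bc$, and
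\begin{equation}\label{eq:C}
B^{(\ell)}=C^{(\ell)}A^\T,\qquad C^{(\ell)}=\sum_{i=0}^{\ell-1}H^iM^{-1}.
\end{equation}

\subsection{Application to least squares problems}

The following theorem contains the main result of \cite{SH25}.

\begin{theorem}\label{th:main}
Let $A\in\R^{m\times n}$ have no zero columns, and let $0<\omega<2$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] $C^{(\ell)}$ is SPD. More precisely, $C^{(\ell)}\succeq M^{-1}\succ0$.
\item[(b)] For all $\bb\in\R^m$ and $\bx_0\in\R^n$, GMRES and RRGMRES with the right preconditioner $B^{(\ell)}$ determine a least squares solution without breakdown in at most $\rank A$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $W\succ0$, we have $M=EW^{-1}E^\T\succ0$. By (\ref{eq:split}),
\begin{equation}\label{eq:square}
N=EW^{-1}E^\T-E-E^\T+W=(E-W)W^{-1}(E-W)^\T\succeq0 .
\end{equation}
Since $M^{-1}H^\T=M^{-1}NM^{-1}=HM^{-1}$, the terms $T_i=H^iM^{-1}$ of (\ref{eq:C}) satisfy
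\begin{equation}\label{eq:terms}
T_0=M^{-1}\succ0,\qquad T_1=M^{-1}NM^{-1}\succeq0,\qquad T_{i+2}=HT_iH^\T .
\end{equation}
By induction, $T_i\succeq0$ for all $i$. Hence $C^{(\ell)}\succeq T_0\succ0$, which is (a). Theorem \ref{th:outer} then gives (b).
\end{proof}

\begin{remark}
The proof of (a) applies unchanged to any symmetric matrix with positive diagonal in place of $A^\T A$, even an indefinite one. Also, if $\omega<0$ or $\omega>2$, then $W$ is negative definite and every inequality in the proof is reversed, so $C^{(\ell)}$ is negative definite. Theorem \ref{th:outer} still applies, and (b) therefore holds for every real $\omega\ne0,2$. We make no claim that such values are useful in floating point arithmetic.
\end{remark}

\subsection{Eigenvalues of the preconditioned matrix}

Although eigenvalues were not needed above, (\ref{eq:terms}) also locates them.

\begin{theorem}\label{th:eig}
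Under the assumptions of Theorem \ref{th:main}, let $r=\rank A$, and let $\rho$ be the largest modulus of an eigenvalue of $H$ other than $1$. Then $\rho<1$, and $AC^{(\ell)}A^\T$ has $r$ eigenvalues in $[1-\rho^\ell,1]$ and $m-r$ zero eigenvalues.
\end{theorem}

\begin{proof}
The matrix $S=AM^{-1}A^\T$ is symmetric of rank $r$, since $M^{-1}\succ0$. From $AH=(I-S)A$ we get $AT_iA^\T=(I-S)^iS$. Summing over $i$ gives
\[
AC^{(\ell)}A^\T=I-(I-S)^\ell .
\]
The case $i=1$ gives $(I-S)S\succeq0$, so the $r$ nonzero eigenvalues $\lambda$ of $S$ lie in $(0,1]$. They are also the nonzero eigenvalues of $M^{-1}A^\T A=I-H$. Hence $\rho$ is the largest of the numbers $1-\lambda\in[0,1)$, and $1-(1-\lambda)^\ell\in[1-\rho^\ell,1]$. Each zero eigenvalue of $S$ gives a zero eigenvalue of $AC^{(\ell)}A^\T$.
\end{proof}

For even $\ell$ this is the interval of \cite[Theorem 4]{SH25}. For odd $\ell$ it improves the interval $[1-\rho^\ell,1+\rho^\ell]$ given there. The underlying nonnegativity of the spectrum of $H$ is well known for SPD systems \cite{Yo}.

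\section{Comparison with earlier proofs}\label{sec:comp}

\subsection{Definiteness of the preconditioner}

The proof in \cite{SH25} quotes the semiconvergence of SSOR \cite{Dax} and the spectral characterization of semiconvergent matrices. It finds the eigenvalues of $P=\sum_{i<\ell}H^i$ from the Jordan form of $I-H$. It then diagonalizes $M^{1/2}PM^{-1/2}$ to pass from positive eigenvalues to a positive quadratic form.

The shortest earlier route that we know is the criterion of Adams \cite{Ad}, as extended to all symmetric matrices by Morikuni \cite[Theorem 2.6]{Mo}. For a symmetric nonsingular splitting matrix $M$, it says that $C^{(\ell)}\succ0$ is equivalent to $M\succ0$ when $\ell$ is odd, and to $M+N\succ0$ when $\ell$ is even. The proof in \cite{Mo} rests on three lemmas about eigenvalues of products and geometric sums, and uses matrix square roots and the law of inertia.

One must then verify the criterion for SSOR. For even $\ell$, \cite[Theorem 2.11]{Mo} gives the whole range $0<\omega<2$ provided that
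\[
\mu:=1+\lambda_{\min}\bigl(2\tilde L\tilde L^\T+\tilde L+\tilde L^\T\bigr)>\tfrac12,
\qquad \tilde L=D^{-1/2}LD^{-1/2}.
\]
This proviso always holds, because $\mu=\frac12+2\sigma_{\min}(\tilde L+\frac12I)^2$ and $\tilde L+\frac12I$ is nonsingular. Thus the definiteness of $C^{(\ell)}$ is already implicit in \cite{Mo}.

The criterion is designed for general symmetric splittings, in which the individual terms $H^iM^{-1}$ can be indefinite. For SSOR this cannot happen, and the two lines (\ref{eq:square}) and (\ref{eq:terms}) replace both the criterion and its verification. The relation $H^iM^{-1}=M^{-1}(H^\T)^i$ behind (\ref{eq:terms}) is familiar. For example, Zafar, Cantoni and Farokhi \cite[Theorem IV.1]{ZCF} use it, together with $M+N\succ0$, for a block Jacobi preconditioner.

\subsection{Convergence of the outer iteration}

In \cite{SH25}, the equality $\ran(AB)=\ran(A)$ is taken from \cite{HYI} and combined with two separate theorems on range-symmetric systems, that of \cite{BW} for GMRES and that of \cite{CLR} for RRGMRES. The latter is reproved in the appendices of \cite{SH25} by splitting the algorithm into components in the range and its orthogonal complement, and reducing to the nonsingular case.

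Theorem \ref{th:outer} needs none of these results. It treats the two methods together, and it does not distinguish consistent from inconsistent systems. Its conclusion is known from the papers just cited and from \cite{SH23}. For the corresponding property of MINRES on singular symmetric systems, see \cite{CPS}.

\section{Concluding remarks}\label{sec:concl}

For $A$ without zero columns and $0<\omega<2$, we derived the definiteness of the NR-SSOR matrix $C^{(\ell)}$ from (\ref{eq:square}) and (\ref{eq:terms}), and the convergence of right preconditioned GMRES and RRGMRES from (\ref{eq:orth}). Convergence of the inner iteration plays no part in the argument. All statements concern exact arithmetic. For the behaviour of the two methods under rounding, we refer to the experiments in \cite{SH25}.

\appendix
\section{Convergence theory of unpreconditioned RRGMRES}

The following theorem collects the results of \cite[Theorems 5--7]{SH25}, which go back largely to \cite{CLR} and, for the singular value bound, to \cite{MR}. The proof uses the known fact that $A^2\bx=A\bb$ can replace the normal equations when $A$ is range-symmetric (see \cite[section 2.3]{DFW}).

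\begin{theorem}
Let $A\in\R^{n\times n}$ have rank $r>0$, and fix $\bx_0\in\R^n$. RRGMRES with $B=I$ determines a least squares solution without breakdown for every $\bb\in\R^n$ if and only if $\ran(A)=\ran(A^\T)$. In that case it does so in $s\le r$ steps, and $\sigma_{\min}(\overline H_k)\ge\sigma_r(A)$ for $1\le k\le s$, where $\sigma_r(A)$ is the smallest positive singular value of $A$. If also $\bx_0\in\ran(A)$, the solution has minimum norm.
\end{theorem}

\begin{proof}
Suppose that $\ran(A)=\ran(A^\T)$. The space $\kr=\spn\{A\br_0,A^2\br_0,\ldots\}$ is invariant under $A$ and lies in $\ran(A)=\nul(A)^\perp$. So $A$ maps $\kr$ bijectively onto itself. With $s=\dim\kr\le r$, we have $\kr_s=\kr$ and $\dim A\kr_k=k$ for $k\le s$. Choose $\bu\in\kr$ with $A^2\bu=A\br_0$. Then $\br_0-A\bu\in\nul(A)=\nul(A^\T)$, so $\bx_0+\bu$ solves (\ref{eq:ls}), and hence so does $\bx_s$.

If $\bx_0\in\ran(A)$, then $\bx_s\in\nul(A)^\perp$, so $\bx_s$ has minimum norm. For $\by\in\R^k$ we have $V_k\by\in\nul(A)^\perp$, and therefore
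\[
\|\overline H_k\by\|_2=\|AV_k\by\|_2\ge\sigma_r(A)\|\by\|_2 .
\]

Conversely, suppose that $\ran(A)\ne\ran(A^\T)$. Then $\nul(A)$ and $\nul(A^\T)$ are different spaces of the same dimension. Choose $\bv\in\nul(A)\setminus\nul(A^\T)$ and $\bb=A\bx_0+\bv$. Since $A\br_0=\bo$, the method cannot leave $\bx_0$. But $A^\T\br_0\ne\bo$, so $\bx_0$ does not solve (\ref{eq:ls}).
\end{proof}

\end{document}
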